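# A Translation Proof that Bayes Sets are HPD Regions

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Set estimation, Highest posterior density, Bayes rules.

AMS Subject Classification: Primary 62C10, Secondary 62F25, 62C20.

## Summary

Casella, Hwang and Robert showed that, when the loss is a function of volume plus a penalty for noncoverage, Bayes sets are highest posterior density regions. We give a one-paragraph proof that uses only translation invariance and Fubini's theorem. It requires no matching of volumes or probabilities, no continuity argument and no division into cases. Short proofs of their criteria for minimaxity and nontriviality are added as complements.

## 1. Introduction

A set estimator should be small and should contain the parameter. A loss that combines these aims linearly can behave paradoxically (Casella, Hwang and Robert, 1993). This led Casella, Hwang and Robert (1992), hereafter CHR, to study the losses

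$$L(\theta,C)=S(\operatorname{vol}C)+\mathbb I(\theta\notin C), \tag{1.1}$$

where the size function $S$ increases from $0$ to $1$. Their main theorem, on which their computations of Bayes sets rest, is their Theorem 2.1. It says that if the posterior density has no flat parts, the Bayes set is a highest posterior density (HPD) region whose threshold minimizes the posterior loss.

We know of two earlier routes to this result. CHR use an exchange argument. They extract subsets of equal volume from a low-density part of $C$ and a high-density part of its complement, and swap them. This shows that a Bayes set is nested with every HPD region, and they then appeal to continuity to obtain the threshold.

The standard short route is the argument of Neyman and Pearson (1933), known in analysis as the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). Song and Li (2023, Theorems 1 and 2) write it out for credible sets. Its central inequality takes one line, but it applies only after a competitor with the right volume or probability has been built. For this one establishes continuity properties of a distribution function, selects a quantile, divides any flat part at that quantile and treats the extreme values separately. The form of the optimal set then comes from the case of equality. The recent proof of the Neyman–Pearson lemma by Tabri (2026) also selects a threshold.

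Both routes must arrange for two sets to have the same measure. We remove this step by exchanging a set with one of its own translates, so that the volumes agree automatically. The threshold is read off at the end, as the essential supremum of the density outside the Bayes set.

The idea of an exchange is that of CHR. Moving every point that gains from a fixed motion is familiar from shifting in combinatorics (Erdős, Ko and Rado, 1961) and from polarization (Brock and Solynin, 2000). Applying Fubini's theorem over all translations is a standard way to prove Steinhaus's theorem on difference sets. Our contribution is to combine these devices into a proof of the present theorem.

Section 2.1 contains the whole proof. Section 2.2 relates it to the version in the appendix of CHR. Sections 2.3 and 3 are complements on minimaxity and nontriviality.

## 2. Bayes and Minimax Sets

Let $\Theta\subset\mathbb R^p$ be a Borel set and let vol denote Lebesgue measure. As in CHR, sets that differ by a null set are identified, so all sets and densities may be taken to be Borel. The prior may be improper, provided that the posterior is proper.

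Fix the observation $x$ and write $f(\theta)=\pi(\theta\mid x)$. The posterior probability and the posterior loss of $C\subset\Theta$ are

$$\Pi(C)=\int_C f(\theta)\,d\theta,\qquad \rho(C)=S(\operatorname{vol}C)+1-\Pi(C).$$

A *Bayes set* is a minimizer of $\rho$. The HPD regions are

$$H_k=\{\theta\in\Theta: f(\theta)\ge k\},\qquad 0\le k\le\infty .$$

### 2.1. The Form of a Bayes Set

In the following theorem, $S$ may be any real-valued function on $[0,\infty]$.

**Theorem 2.1.** *Let $C$ be a Bayes set, and let $k^*\in[0,\infty]$ be the essential supremum of $f$ on $\Theta\setminus C$ (zero if this set is null).*

*a. We have*

$$\{f>k^*\}\subset C\subset\{f\ge k^*\}. \tag{2.1}$$

*b. If $\{f=\ell\}$ is null for every $\ell$, the Bayes sets are exactly the regions $H_k$ for which $k$ minimizes*

$$S(\operatorname{vol}H_k)-\int_{H_k}f(\theta)\,d\theta. \tag{2.2}$$

**Proof.** For $t\in\mathbb R^p$, let

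$$A_t=\{\theta\in C:\ \theta+t\in\Theta\setminus C,\ \ f(\theta+t)>f(\theta)\}.$$

The set $A_t$ lies inside $C$ and its translate $A_t+t$ lies outside. Replacing the first by the second therefore preserves the volume of $C$, finite or not, and lowers $\rho$ by

$$\int_{A_t}\big[f(\theta+t)-f(\theta)\big]\,d\theta .$$

The integrand is positive and $C$ is Bayes, so $A_t$ is null for every $t$. By Fubini's theorem, for almost every $\theta\in C$ the set $\{t:\theta\in A_t\}$ is null. For such a $\theta$ we have $f\le f(\theta)$ almost everywhere on $\Theta\setminus C$, that is, $k^*\le f(\theta)$. This is the second inclusion in (2.1), and the first holds by the definition of $k^*$.

Under the hypothesis of b, (2.1) says that every Bayes set is some $H_k$. The minimum of $\rho(H_k)$ over $k$ is thus the minimum of $\rho$ over all sets. Since (2.2) equals $\rho(H_k)-1$, part b follows. □

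Part b is Theorem 2.1 of CHR. Like their statement and proof, it starts from the existence of a Bayes set. For completeness, existence is treated by the classical method in the Appendix, which the proof above does not use.

### 2.2. Posteriors with Flat Parts

The appendix of CHR allows flat parts, and states that a Bayes set $C$ is nested with every $H_k$. This is immediate from (2.1), which gives $C\subset H_k$ for $k\le k^*$ and $H_k\subset C$ for $k>k^*$.

A second clause there supposes that $H_{k_1}\subset C\subset H_{k_2}$, where $k_2<k_1$ and $f$ takes no value in $(k_2,k_1)$. It concludes that $C=H_k$ for some $k\in[k_2,k_1]$ minimizing (2.2). In this situation $H_{k_2}\setminus H_{k_1}=\{f=k_2\}$. If that set is null, then $C=H_{k_1}$, and $k_1$ minimizes (2.2) because $C$ is Bayes. Without such a proviso the clause is false, and (2.1) is its correct replacement.

**Example 2.1.** Let $X$ be uniform on $[\theta-1,\theta]$, with a flat prior on $\mathbb R$ and $x=0$. The posterior is uniform on $[0,1]$. Take $S(v)=16v^4/(1+16v^4)$. Removing points outside $[0,1]$ never increases $\rho$, so $[0,v]$ is a Bayes set whenever $v$ minimizes $S(v)+1-v$ on $[0,1]$. This set satisfies the hypotheses of the clause with $k_1=2$ and $k_2=1$. Its loss is at most $55/68$, the value at $v=1/4$. The only regions $H_k$ are $\emptyset$, $[0,1]$ and $\mathbb R$, with losses $1$, $64/68$ and $1$, so none of them is Bayes.

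### 2.3. Minimax Risk

From now on $S$ is nondecreasing, with $S(0)=0$ and $S(\infty)=1$. Let $Z\sim N_p(0,I)$, let $\beta$ be the volume of the unit ball, and let $m=\inf_C\sup_\theta E_\theta L(\theta,C_X)$. The next result contains Theorem 2.3 of CHR. Its proof uses the classical device of averaging against a nearly invariant prior (see Kiefer, 1957).

**Theorem 2.2.** *If $X\sim N_p(\theta,I)$ and $\Theta=\mathbb R^p$, then*

$$m=\inf_{c\ge0}\big[S(\beta c^p)+P(|Z|\ge c)\big].$$

*In particular, $m=1$ if and only if $S(\beta c^p)\ge P(|Z|<c)$ for all $c\ge0$.*

**Proof.** Call the infimum $r$. Balls centered at $X$ show that $m\le r$.

Proposition A.1, applied to the $N_p(x,I)$ density, gives $E\,L(x-Z,D)\ge r$ for every fixed $x$ and $D$. Let $w$ be the probability density proportional to $e^{-\varepsilon|\theta|}$, so that $w(x-z)\ge(1-\varepsilon|z|)w(x)$. Since $0\le L\le2$, the maximum risk of any rule $C$ is at least

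$$\int w(\theta)\,E\,L(\theta,C_{\theta+Z})\,d\theta=\int E\big[w(x-Z)L(x-Z,C_x)\big]\,dx\ \ge\ r-2\varepsilon E|Z|.$$

Letting $\varepsilon\to0$ gives $m\ge r$. The last assertion follows because $c=0$ gives the value $1$. □

## 3. Nontrivial Bayes Sets

We call the Bayes sets *nontrivial* when neither $\emptyset$ nor $\Theta$ is Bayes. Assume that $S(\operatorname{vol}\Theta)=1$, so that both of these sets have loss $1$. Assume also that every set $\{f=\ell\}$ is null. Then $v(k)=\operatorname{vol}H_k$ and $\Pi(H_k)$ are continuous on $[0,\infty]$, as noted in the Appendix.

### 3.1. A Sufficient Condition

CHR derive their Theorem 3.2 from a formula involving a surface integral and the gradient of $f$. Neither is needed.

**Theorem 3.1.** *Let $S$ be differentiable on $[0,\infty)$ and continuous at $\infty$, and let $0<v(k_0)<\operatorname{vol}\Theta$. If $k<S'(v(k))$ for all $k\in(0,k_0)$, or if $k>S'(v(k))$ for all $k\in(k_0,\infty)$, the Bayes sets are nontrivial.*

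**Proof.** Let $0<k,l<\infty$ and $\delta=v(l)-v(k)$. Passing from $H_k$ to $H_l$ adds points where $f<k$ or removes points where $f\ge k$. Hence $\Pi(H_l)-\Pi(H_k)\le k\delta$, and for fixed $k$,

$$\rho(H_l)-\rho(H_k)\ge\big[S'(v(k))-k\big]\delta+o(\delta). \tag{3.1}$$

Under the first condition, choose $k_1\in(0,k_0)$ with $v(k_1)<\operatorname{vol}\Theta$. The continuous function $\rho(H_k)$ has a maximum on $[0,k_1]$. By (3.1) with small $\delta>0$, this maximum is not attained at any $k$ with $v(k)<\operatorname{vol}\Theta$. Hence $\rho(H_{k_1})<\rho(\Theta)=1$.

Under the second condition, choose $k_1>k_0$ with $v(k_1)>0$. The same argument on $[k_1,\infty]$, with small $\delta<0$, gives $\rho(H_{k_1})<\rho(\emptyset)=1$. □

CHR do not state the restriction on $v(k_0)$, but it cannot be omitted. If $f$ is bounded and $S'(0)$ is finite, the second condition always holds for large $k_0$. This includes case b below, where $\emptyset$ can be Bayes.

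### 3.2. Normal Posteriors

Let $X\mid\theta\sim N_p(\theta,\sigma^2I)$ and $\theta\sim N_p(\mu,\tau^2I)$, with $0<\tau\le\infty$. The posterior is normal with covariance $s^2I$, where $s^{-2}=\sigma^{-2}+\tau^{-2}$. Write $\bar S(u)=S(\beta u^p)$ and let $a>0$.

**Theorem 3.2.** *The Bayes sets are nontrivial*

*a. always, when $\bar S(u)=u^p/(a+u^p)$;*

*b. if and only if $as<1$, when $\bar S(u)=P(|Z|\le au)$;*

*c. if and only if $p=1$ or $as^2<1$, when $\bar S(u)=1-e^{-au^2/2}$.*

**Proof.** By Proposition A.1, nontriviality means that some ball centered at the posterior mean has loss below $1$. Equivalently,

$$P(|Z|>\ell)<1-\bar S(s\ell)\quad\text{for some }\ell>0 .$$

As $\ell\to\infty$, the left side is $e^{-(1+o(1))\ell^2/2}$. This proves a, and also the sufficiency of $as^2<1$ in c. In b the right side is $P(|Z|>as\ell)$, which gives the claim.

In c the right side is $e^{-as^2\ell^2/2}$. If $p=1$, the left side is $1-\ell\sqrt{2/\pi}+o(\ell)$ as $\ell\to0$, so small $\ell$ suffices. If $p\ge2$, the left side is at least $P(Z_1^2+Z_2^2>\ell^2)=e^{-\ell^2/2}$, so $as^2<1$ is necessary. □

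Requiring nontriviality for every $\tau$ amounts to replacing $s$ by $\sigma$. This gives Theorem 3.3 of CHR, except that the bound printed there for case c should read $a<\sigma^{-2}$.

## 4. Conclusion

The HPD form of a Bayes set follows from one fact: no part of the set can be improved by a translation. The shape of $S$, flat parts of the posterior and infinite volume play no role in the proof. The argument does use the invariance of Lebesgue measure, which is the measure of volume in CHR. For a general reference measure, the Neyman–Pearson argument remains the appropriate tool.

## Appendix

The following is the classical Neyman–Pearson comparison. It settles the existence of Bayes sets, and is otherwise used only in Sections 2.3 and 3.

**Proposition A.1.** *Suppose that $S$ is nondecreasing and every set $\{f=\ell\}$ is null. For each $C$ there is a $k\in[0,\infty]$ with $\rho(H_k)\le\rho(C)$. Hence a Bayes set exists if and only if (2.2) attains its minimum, as it does when $S$ is continuous on $[0,\infty]$.*

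**Proof.** We have $\operatorname{vol}H_k\le1/k$ for $k>0$, and the sets $\{f=\ell\}$ are null. By continuity of measure, $\operatorname{vol}H_k\in[0,\infty]$ and $\Pi(H_k)$ are therefore continuous on $[0,\infty]$. The latter runs from $1$ to $0$, so we may choose $k$ with $\Pi(H_k)=\Pi(C)$.

If $k$ is $0$ or $\infty$, then $C=H_k$, because $f>0$ almost everywhere on $\Theta$. Otherwise

$$k\operatorname{vol}(H_k\setminus C)\le\Pi(H_k\setminus C)=\Pi(C\setminus H_k)\le k\operatorname{vol}(C\setminus H_k).$$

Thus $\operatorname{vol}H_k\le\operatorname{vol}C$, and so $\rho(H_k)\le\rho(C)$. Finally, if $S$ is continuous, (2.2) is a continuous function on the compact interval $[0,\infty]$ and attains its minimum. □
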